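# Consistency of Causal Foundation Models from the Weak Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the consistency theorem of Bellot & Dhir (2026): the posterior of a partially identified causal query converges to its prior conditioned on the observational distribution. The proof adds up numerators of Bayes' formula and takes one limit using the weak law of large numbers. It gives almost sure convergence for every prior and every measurable query, without Doob's consistency theorem, martingale convergence, the strong law, or any continuity assumption. As in the original proof, a set of models of prior probability zero is excluded, and we show that this is unavoidable. We also show that extreme posterior quantiles recover the optimal bounds for every model, although the posterior support does not.

## 1. Introduction

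Observational data usually leave a causal query undetermined, however large the sample. A Bayesian answer to such a query therefore need not concentrate, and it is natural to ask what it converges to. For networks trained on a canonical prior over discrete causal models, Bellot & Dhir (2026, Thm. 1) identify the limit as the prior conditioned on the observational distribution.

Their argument combines Doob's consistency theorem, a disintegration of the prior, and an assertion that the conditional prior varies continuously. The shortest alternative we know, a version of which appears in Robertson et al. (2025), avoids continuity. It obtains a limit from the martingale convergence theorem, and then identifies that limit by recovering the observational distribution from the infinite sample. Both arguments import the convergence from a general theorem.

In this paper we prove the convergence directly. The sign of a posterior mean is the sign of the numerator in Bayes' formula, and these numerators can be added over disjoint sets of samples. Adding them with weights that depend on the empirical frequencies gives the existence and the value of the limit in one step. The complete proof is the first item of App. B, and it uses no other result of this paper. App. A compares it with earlier proofs and credits the classical ideas it draws on.

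### 1.1. Preliminaries

The observed variables have finite domains, and $\Delta$ is the simplex of their joint distributions. A structural causal model (SCM) $M\in\mathbb M$ determines an observational distribution $P_M\in\Delta$ and the value $\Psi(M)\in[0,1]$ of a counterfactual query. Both maps are measurable. The *optimal bounds* $l$ and $u$ are the minimum and maximum of $\Psi(M')$ subject to $P_{M'}=P_M$.

We also write $P_M$ for the law of an infinite i.i.d. sample from $M$, and $\mathbb E_M$ for its expectation. The first $n$ observations form the dataset $\mathcal D_n$, whose empirical distribution is $\hat P_n$. The weak law of large numbers says that $\hat P_n\to P_M$ in probability, which follows from $\mathbb E_M\|\hat P_n-P_M\|_2^2\le 1/n$.

A dataset $d=(v_1,\dots,v_n)$ has likelihood $P_M(d)=\prod_iP_M(v_i)$. Under a prior $\Pi_0$, a bounded measurable function $W$ on $\mathbb M$ has posterior mean

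$$
\mathbb E[W\mid d]=\frac{\int W(M)\,P_M(d)\,d\Pi_0(M)}{\int P_M(d)\,d\Pi_0(M)}. \tag{1}
$$

There are countably many datasets. Hence, for $\Pi_0$-almost every $M$, those with denominator zero almost surely never occur.

**Definition 1 (Conditional Prior).** $\Pi_0(\Psi\mid P_M)$ is the conditional distribution of $\Psi$ given $P_M$ when $M\sim\Pi_0$. Its distribution function $F(t\mid P_M)$ is, for each $t$, a version of $\mathbb E[\mathbb 1\{\Psi\le t\}\mid P_M]$.

Like any conditional distribution, it is determined only up to a null set.

## 2. Amortized Causal Estimation

### 2.1. Canonical Priors

Every acyclic SCM with finite observables has the same counterfactual distributions as a *canonical* SCM, whose latent variables have finite domains of prescribed size (Zhang et al., 2022, Thm. 2.4). The canonical SCMs form finitely many components, each with a fixed diagram and fixed mechanisms. A component is a product of simplices, with one probability vector $\theta_U$ per latent variable $U$. On it, $P_\theta(v)$ and $\Psi(\theta)$ are multilinear in the vectors $\theta_U$, with nonnegative coefficients.

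The *canonical prior* of Bellot & Dhir gives every component positive probability and draws the $\theta_U$ independently from $\mathrm{Dir}(\alpha\mathbf 1)$, where $\alpha>0$. Our proof of consistency needs none of this structure.

### 2.2. Prior-Data Fitted Networks

A Prior-Data Fitted Network (PFN) $q_\omega$ is trained on simulated pairs $(\mathcal D_n,\Psi)$ (Müller et al., 2022). Up to a constant, its population loss is

$$
\mathbb E\,\mathrm{KL}\big(\Pi_0(\Psi\mid\mathcal D_n)\,\|\,q_\omega(\Psi\mid\mathcal D_n)\big).
$$

As in Bellot & Dhir, *trained* means a global minimizer in a class rich enough to represent the posterior. The minimum is then zero, so

$$
q_\omega(\Psi\mid d)=\Pi_0(\Psi\mid d) \tag{2}
$$

for every dataset $d$ of positive marginal probability.

## 3. What does the posterior learn?

The main theorem says that the data reveal $P_M$ and leave the remaining uncertainty as the prior specified it.

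**Theorem 1 (Consistency).** *Let $\Pi_0$ be any prior and $q_\omega$ the trained PFN. For $\Pi_0$-almost every $M$, with $P_M$-probability one,*

$$
q_\omega(\Psi\mid\mathcal D_n)\longrightarrow\Pi_0(\Psi\mid P_M)\quad\text{weakly as }n\to\infty .
$$

For the canonical prior this is Thm. 1 of Bellot & Dhir. Their statement leaves the quantifier on $M$ implicit, and their proof works with $\Pi_0$-almost all $M$. Prop. 1 below shows that "almost every" cannot be replaced by "every", whichever version of the conditional prior is chosen.

Weak convergence does not control supports. Bellot & Dhir also state that the 100% credible interval converges to $[l,u]$ (their Cor. 1), but this fails for the exact posterior (Sec. 4). The intended conclusion does hold once a very small amount of mass is removed from each tail.

**Theorem 2 (Recovery of Bounds).** *Let $\Pi_0$ be the canonical prior and $\varepsilon_n=e^{-\sqrt n}$. For every $M$, with $P_M$-probability one, the $\varepsilon_n$- and $(1-\varepsilon_n)$-quantiles of $\Pi_0(\Psi\mid\mathcal D_n)$ converge to $l$ and $u$.*

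We neither use nor reprove their separate coverage statement (their Thm. 2).

## 4. Examples

Two binary variables $X,Y$ are enough to show the limits of Thm. 1. We use the canonical prior on the six acyclic diagrams, with the usual encoding: each confounded component has one latent variable, whose values list the tuples of response functions. Write $p_{xy}=P(X=x,Y=y)$ and let

$$
p^*=(p^*_{00},p^*_{01},p^*_{10},p^*_{11})=\left(\tfrac13,\tfrac16,\tfrac16,\tfrac13\right).
$$

**The support does not shrink.** Every dataset has positive likelihood on the interior of every component, so the posterior and the prior have the same null sets. For $\Psi=P(Y_{x=1}=1)$, the posterior support is therefore $[0,1]$ for all $n$. The optimal bounds at $p^*$ are $[\frac13,\frac56]$ (Manski, 1990).

**The exceptional set is needed.** At $p^*$ the posterior can keep switching between the two causal directions.

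**Proposition 1 (Sharpness).** *Let $0<\alpha<\frac12$, $\Psi=P(Y_{x=0}=0,Y_{x=1}=1)$ and $P_M=p^*$. Each of the events*

$$
\Big\{\Pi_0\big(\Psi\ge\tfrac14\mid\mathcal D_n\big)\ge\tfrac34\Big\},\qquad\Big\{\Pi_0\big(\Psi=0\mid\mathcal D_n\big)\ge\tfrac34\Big\}
$$

*has probability bounded away from zero for large $n$. Hence the posterior does not converge weakly to any fixed distribution, even in probability.*

## 5. Conclusion

Consistency of causal foundation models with discrete observables follows from Bayes' formula, the weak law of large numbers and basic integration theory. It holds for any prior. The particular form of the canonical prior matters for a different purpose: it places enough mass near every compatible model for posterior quantiles to find the optimal bounds.

## A. Related Work

Almost-everywhere posterior consistency goes back to Doob (1949), and Miller (2018) gives a full proof. The role of the conditional prior in unidentified models is also well established (Moon & Schorfheide, 2012; Florens & Simoni, 2021). For causal PFNs, limits of this kind appear in Robertson et al. (2025, Prop. 3), Han et al. (2026, Prop. 3), Muller et al. (2026, Lem. A.3) and Danisman et al. (2026, App. C.2). We claim no novelty for the statement of Thm. 1.

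The closest earlier proof is the martingale argument of that literature. For finite observables it reduces to three steps:

1. Lévy's upward martingale theorem gives $\mathbb E[W\mid\mathcal D_n]\to\mathbb E[W\mid\mathcal D_\infty]$ almost surely under the joint law of model and data.
2. The strong law makes $P_M$ a function of $\mathcal D_\infty$, and conditional independence then identifies the limit as $\mathbb E[W\mid P_M]$.
3. Fubini's theorem turns this into a statement about almost every fixed $M$.

This is brief to write because step 1 quotes the convergence of posterior means, which is the hard part. Our proof quotes no almost sure limit theorem and never conditions on the infinite sample. One inequality, Eq. (5), replaces all three steps.

Two of its ingredients are classical. Splitting an event at a first passage time underlies Kolmogorov's maximal inequality and the approach of Andersen & Jessen (1948) to martingale convergence; see also Johansen & Karush (1966). Approximating $g(P_M)$ by $g(\hat P_m)$ is the idea of Bernstein (1912). Our contribution is to combine them, by starting the passage time at $m$ and using $g(\hat P_m)$ as a weight. This compares the posterior directly with its claimed limit, so no general convergence theorem has to be proved first.

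The extreme quantiles in Thm. 2 follow Liao & Jiang (2010, Thms. 2.1 and 3.2), who prove convergence in probability for moment inequality models. Our proof adapts their idea to the canonical prior, with numerator and denominator estimates in the style of Schwartz (1965).

## B. Proofs

**Thm. 1 restated.** For any prior $\Pi_0$ and $\Pi_0$-almost every $M$, with $P_M$-probability one, $q_\omega(\Psi\mid\mathcal D_n)\to\Pi_0(\Psi\mid P_M)$ weakly.

*Proof.* Let $W$ be a bounded measurable function on $\mathbb M$, and write $w(P_M)=\mathbb E[W\mid P_M]$. Call a dataset $d$ *positive* if

$$
\int W(M)\,P_M(d)\,d\Pi_0(M)>0. \tag{3}
$$

Let $A_m$ be the event that $\mathcal D_n$ is positive for some $n\ge m$. These events decrease to the event $A$ that $\mathcal D_n$ is positive infinitely often.

Split $A_m$ according to the first positive $\mathcal D_n$ with $n\ge m$. This gives countably many disjoint events $\{\mathcal D_n=d\}$ with $d$ positive, and $\hat P_m$ is constant on each. Given a continuous $g:\Delta\to[0,1]$, multiply (3) by $g(\hat P_m)$ and sum over these events:

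$$
\int W(M)\;\mathbb E_M\big[\mathbb 1_{A_m}\,g(\hat P_m)\big]\,d\Pi_0(M)\ \ge\ 0. \tag{4}
$$

The sum passes inside the integral because $W$ is bounded and the events are disjoint.

Let $m\to\infty$. For every $M$, the weak law and $A_m\downarrow A$ show that the inner expectation tends to $P_M(A)\,g(P_M)$. This is a Borel function of $P_M\in\Delta$, being a limit of sums of monomials. Bounded convergence and the definition of $w$ therefore give

$$
\int w(P_M)\,P_M(A)\,g(P_M)\,d\Pi_0(M)\ \ge\ 0. \tag{5}
$$

Continuous functions are dense in $L^1$ of the law of $P_M$, so (5) also holds for $g=\mathbb 1\{w<0\}$. The integrand is then nonpositive, so it vanishes almost everywhere. Thus $P_M(A)=0$ for almost every $M$ with $w(P_M)<0$. By (1), for almost every $M$ and with $P_M$-probability one,

$$
w(P_M)<0\quad\Longrightarrow\quad\mathbb E[W\mid\mathcal D_n]\le0\ \text{ for all large }n. \tag{6}
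$$

Apply (6) simultaneously to the countably many functions $W=\pm(\mathbb 1\{\Psi\le t\}-b)$ with $t,b$ rational. Write $F_n(t)=\Pi_0(\Psi\le t\mid\mathcal D_n)$. Then eventually $F_n(t)\le b$ if $F(t\mid P_M)<b$, and eventually $F_n(t)\ge b$ if $F(t\mid P_M)>b$. So $F_n(t)\to F(t\mid P_M)$ at every rational $t$, and by monotonicity at every continuity point of the limit. This is weak convergence, and (2) transfers it to $q_\omega$. $\square$

**Remark.** Only measurability of $\Psi$ was used. If the network predicts one of finitely many bins, the theorem applies to the binned query and gives convergence in total variation.

---

**Thm. 2 restated.** Under the canonical prior, for every $M$ and with $P_M$-probability one, the posterior quantiles at levels $\varepsilon_n=e^{-\sqrt n}$ and $1-\varepsilon_n$ converge to $l$ and $u$.

*Proof.* Fix a rational $\delta>0$. We show that almost surely $F_n(l-\delta)<\varepsilon_n<F_n(l+\delta)$ for all large $n$. The argument for the upper tail is symmetric.

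Put $R_n(\theta)=P_\theta(\mathcal D_n)/P_M(\mathcal D_n)$ and $J_n=\int R_n\,d\Pi_0$, so the posterior has density $R_n/J_n$ with respect to $\Pi_0$. Since $\mathbb E_MJ_n\le1$, Markov's inequality and the Borel–Cantelli lemma give $J_n\le n^2$ eventually.

*Mass near $l$.* By compactness there is $\theta^*$ with $P_{\theta^*}=P_M$ and $\Psi(\theta^*)=l$. Suppose its component has $k$ latent variables. Fix a compact set $K$ of positive volume in the interior of that component, and let

$$
S_n=\left(1-\tfrac1n\right)\theta^*+\tfrac1nK .
$$

The volume of $S_n$ is a constant times a fixed power of $1/n$, and all coordinates on $S_n$ lie in $[c/n,1]$ for some $c>0$. The form of the Dirichlet density then gives $\Pi_0(S_n)\ge n^{-C}$ for some $C$ and all large $n$.

On $S_n$, multilinearity and nonnegativity of the coefficients give $P_\theta(v)\ge(1-1/n)^kP_M(v)$. Hence $R_n\ge4^{-k}$ there for $n\ge2$. Also $\Psi\le l+\delta$ on $S_n$ for large $n$. So eventually

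$$
J_n\ge4^{-k}n^{-C}\qquad\text{and}\qquad F_n(l+\delta)\ge4^{-k}n^{-C-2}>\varepsilon_n .
$$

*Mass below $l$.* On the compact set $\{\Psi\le l-\delta\}$, the distribution $P_\theta$ never equals $P_M$, so it stays a positive distance away. By the strong law and Pinsker's inequality, there is $\kappa>0$ such that eventually, uniformly on this set,

$$
\tfrac1n\log R_n(\theta)=\mathrm{KL}(\hat P_n\|P_M)-\mathrm{KL}(\hat P_n\|P_\theta)\le-\kappa .
$$

Therefore $F_n(l-\delta)\le4^kn^Ce^{-\kappa n}<\varepsilon_n$ eventually. $\square$

---

**Prop. 1 restated.** Let $0<\alpha<\frac12$, $\Psi=P(Y_{x=0}=0,Y_{x=1}=1)$ and $P_M=p^*$. For large $n$, each of $\{\Psi\ge\frac14\}$ and $\{\Psi=0\}$ has posterior mass at least $\frac34$ with probability bounded away from zero.

*Proof.* Put $\gamma=1-2\alpha\in(0,1)$, and let $N$ be a sufficiently small ball around $p^*$ in $\Delta$. The symbol $\asymp$ means equality up to positive constant factors that do not depend on $p$, $n$ or the data.

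*The prior on $N$.* The empty diagram gives $N$ no mass, since $X$ and $Y$ are dependent under $p^*$. Under each of the three diagrams with a bidirected edge, $p$ is obtained by merging cells of one Dirichlet vector. It is therefore Dirichlet, with bounded density on $N$.

Under $X\to Y$, put

$$
a=p(Y=1\mid X=0),\qquad b=p(Y=1\mid X=1),\qquad s_1=a+b-1 .
$$

Then $(s_1,a,p(X=1))$ are smooth coordinates on $N$, equal to $(0,\frac13,\frac12)$ at $p^*$. Let $t$ be the probability of the response function $Y\equiv1$. The other three response functions have probabilities $a-t$, $b-t$ and $t-s_1$. In particular, $\Psi=b-t\ge b-a\ge\frac14$ when $p\in N$.

The variable $p(X=1)$ is an independent Beta variable. So, up to a factor bounded above and below on $N$, the density of $p$ is

$$
\int_{\max(0,s_1)}^{a}\big[t(t-s_1)(a-t)(b-t)\big]^{\alpha-1}dt\ \asymp\ |s_1|^{-\gamma}.
$$

Indeed, the range $t\ge\frac16$ contributes a bounded amount. On the remaining range, substitute $t=\max(0,s_1)+|s_1|r$ and use $\int_0^\infty[r(1+r)]^{\alpha-1}dr<\infty$.

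Under $Y\to X$ we have $\Psi=0$. By symmetry the density of $p$ is $\asymp|s_2|^{-\gamma}$, where $s_2$ is $s_1$ with $X$ and $Y$ exchanged.

*The posterior weights.* The likelihood is proportional to $\exp(-n\,\mathrm{KL}(\hat P_n\|p))$. With probability tending to one, $\hat P_n$ lies in the ball concentric with $N$ of half its radius. In that case the divergence is $\asymp\|\hat P_n-p\|^2$ on $N$, and is bounded away from zero outside $N$.

Put $Z_i=\sqrt n\,s_i(\hat P_n)$. For large $n$, the unnormalized posterior masses of $\{X\to Y,\ p\in N\}$ and $\{Y\to X,\ p\in N\}$ are

$$
I_i\asymp n^{-(3-\gamma)/2}\,(1+|Z_i|)^{-\gamma},\qquad i=1,2. \tag{7}
$$

For the lower bound, integrate over the ball of radius $n^{-1/2}$ around $\hat P_n$. For the upper bound, rescale the three coordinates by $\sqrt n$ and use $\int_{\mathbb R}e^{-c(r-z)^2}|r|^{-\gamma}dr=O((1+|z|)^{-\gamma})$. All other models together have unnormalized mass $O(n^{-3/2})$.

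*The fluctuation.* At $p^*$, both $s_1$ and $s_2$ vanish, with gradients $\frac23(-1,2,-2,1)$ and $\frac23(-1,-2,2,1)$. These are linearly independent and tangent to $\Delta$. By the central limit theorem and the delta method, $(Z_1,Z_2)$ converges in law to a nondegenerate Gaussian.

For any fixed $L>0$, the event $\{|Z_1|\le1,\ |Z_2|\ge L\}$ thus has positive limiting probability. On it, (7) shows that the posterior mass outside $\{X\to Y,\ p\in N\}$ is $O(L^{-\gamma}+n^{-\gamma/2})$. For a sufficiently large fixed $L$ and all large $n$ this is at most $\frac14$, which proves the claim for $\{\Psi\ge\frac14\}$. Exchanging the indices proves it for $\{\Psi=0\}$. $\square$
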